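# The Optimal Error Exponent of Incremental Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the H-loss regret can decay in the hierarchical classification model studied by Cesa-Bianchi, Gentile, Tironi and Zaniboni. They proved exponential convergence to a suboptimal reference classifier, and asked for a comparison with the Bayes-optimal one. We give a parameter-free incremental algorithm whose regret against the Bayes-optimal classifier, after $t$ examples, is at most $\bigl(1-a(1-\sqrt{1-\gamma^2})\bigr)^t e^{O(\sqrt t)}$ whenever costs do not increase along paths. Here $\gamma\le 1/4$ is the margin of the Bayes-optimal decisions and $a$ is a lower bound on the spectra at the nodes. The bound is free of the dimension, and its exponent does not otherwise depend on the taxonomy. Exponential convergence persists for arbitrary costs and in infinite dimension. For the original algorithm and reference classifier we prove the same exponent, through a bound valid for every $t$. A lower bound shows that, on every taxonomy, this exponent is exactly minimax optimal when $\gamma$ and $a$ are below explicit thresholds.

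## 1 Introduction and basic definitions

We consider the task of assigning to each instance a set of classes from a taxonomy, where the set may consist of several paths and a path may stop before a leaf. Examples arrive one at a time and have noisy labels. Our question is how quickly a learner can reach the best possible hierarchical loss.

A parametric model for this task was proposed in [7]. Cesa-Bianchi, Gentile, Tironi and Zaniboni [8] introduced the H-loss, found its Bayes-optimal classifier H-BAYES, and analyzed a least-squares algorithm, H-RLS. In the notation recalled below, their Theorem 3 bounds the regret of H-RLS by

$$\sum_{i=1}^N\mu_iC_i\left[t\,e^{-\kappa_1\gamma_i^2\lambda_i\mu_it}+t^2e^{-\kappa_2\lambda_i^2\mu_it}\right]\quad\text{for } t>\max_i\max\left\{\frac{16}{\mu_i\lambda_i\gamma_i},\frac{192d}{\mu_i\lambda_i^2}\right\},\tag{1}$$

with unspecified constants $\kappa_1,\kappa_2$. Their reference classifier thresholds each true linear function at zero and is generally not Bayes-optimal. Regret against H-BAYES was left open. The journal version [10] proves logarithmic cumulative regret on arbitrary instance sequences, against the same reference. Bayes-optimal hierarchical prediction was pursued further in [5, 9].

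Exponential rates under a margin condition are also known for binary [3, 13, 15], multiclass [16] and general structured prediction [6]. These works do not identify the best exponent. The exponent in [6] depends on an embedding of the loss, and hence here on the taxonomy. The kernel methods in [15, 16] need a regularization parameter suited to the distribution.

We strengthen (1) in three steps. Write
$$h(\gamma)=1-\sqrt{1-\gamma^2},$$
so that $h(\gamma)\ge\gamma^2/2$, and $h(\gamma)\le0.51\gamma^2$ for $\gamma\le1/4$.

First, with the algorithm and hypotheses of [8], we replace (1) by $2d\sum_i\mu_iC_i(1-\mu_i\lambda_ih(\gamma_i))^t$, valid for all $t$ (Theorem 5).

Second, and this is the main result, we obtain the same exponent against H-BAYES, with the margin measured at the Bayes decision boundaries (Theorem 8). The difficulty is that the Bayes decision at a node aggregates the estimation errors of its whole subtree. For the approximation of H-BAYES proposed in [8], run with all eligible instances stored, this can divide the exponent by a factor of order $N$ (Proposition 11). We remove the loss by constraining and normalizing the estimates. The resulting bound needs neither a finite dimension nor a positive smallest eigenvalue.

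Finally, we show that no algorithm has a better exponent (Theorem 9 and Corollary 10).

A *taxonomy* $G$ is a forest on $\{1,\dots,N\}$. We write $\mathrm{par}(i)$, $\mathrm{child}(i)$, $\mathrm{anc}(i)$ and $\mathrm{des}(i)$ for the parent, children, proper ancestors and proper descendants of $i$. We also set $\mathrm{sub}(i)=\mathrm{des}(i)\cup\{i\}$ and $n_i=|\mathrm{sub}(i)|$. A *multilabel* $y\in\{0,1\}^N$ *respects* $G$ if $y_i\le y_{\mathrm{par}(i)}$ for all $i$, with the convention $y_{\mathrm{par}(i)}=1$ at roots. *Instances* are unit vectors in a separable real Hilbert space of dimension $d\le\infty$, whose inner product is written $u^\top x$. The indicator of a predicate $\phi$ is $\{\phi\}$.

## 2 The H-loss

Given costs $c_1,\dots,c_N>0$, the H-loss [8] charges only the first mistake on each path:
$$\ell_H(\hat y,y)=\sum_{i=1}^Nc_i\,\{\hat y_i\ne y_i\text{ and }\hat y_j=y_j\text{ for all }j\in\mathrm{anc}(i)\}.$$
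Let $C_i=\sum_{j\in\mathrm{sub}(i)}c_j$ and $\bar c_i=\max_{j\in\mathrm{sub}(i)}c_j$. We call the costs *monotone* if $\bar c_i=c_i$ for all $i$. Both the uniform and the normalized costs of [8] are monotone.

Decisions $g_1,\dots,g_N\in\{0,1\}$ define the *top-down* multilabel $\hat y_i=g_i\hat y_{\mathrm{par}(i)}$. The following comparison, of the kind used in [10], reduces regret bounds to single decisions.

**Lemma 1** *Let $\hat y,\hat y'$ be the top-down multilabels of $g,g'$. Then for every $y$,*
$$\ell_H(\hat y,y)-\ell_H(\hat y',y)\le\sum_iC_i\,y_{\mathrm{par}(i)}\{g_i\ne g_i'\}.$$

*Proof.* Call $i$ critical if $\hat y$ and $\hat y'$ differ at $i$ but agree on $\mathrm{anc}(i)$. Outside the subtrees of critical nodes the two losses have identical terms. If $i$ is critical, both multilabels equal 1 on $\mathrm{anc}(i)$, so $g_i\ne g_i'$. Its subtree contributes at most $C_i$. It contributes nothing if $y_{\mathrm{par}(i)}=0$, since the parent is then a mistake. $\square$

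## 3 The data model

We use the model of [7, 8]. Examples are independent copies of $(X,Y)$, where $X$ has an unknown distribution $D$. Node $i$ carries an unknown unit vector $u_i$, and it is *eligible* when $E_i=Y_{\mathrm{par}(i)}$ equals 1. Given $X=x$, labels are drawn from the roots downwards using independent randomness. An eligible node gets label 1 with probability $p_i=(1+u_i^\top x)/2$, and every other node gets label 0. We set
$$Z_i=2Y_i-1,\qquad\varepsilon_i=Z_i-u_i^\top X,\qquad\mu_i=\mathbb E\,E_i,\qquad\Sigma_i=\mathbb E[E_iXX^\top].$$
For $d<\infty$ the smallest eigenvalue of $\Sigma_i$ is $\mu_i\lambda_i$, where $\lambda_i$ is the smallest eigenvalue of $\mathbb E[XX^\top\mid E_i=1]$. A further subscript $s$ refers to the $s$-th example.

The *regret* after $t$ examples is the expected H-loss of the learned classifier on a fresh example, minus that of a reference classifier. The expectation includes the training examples. The reference in (1) is the top-down classifier $\bar y$ with decisions $\{u_i^\top x\ge0\}$, and the margin condition there is
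$$|u_i^\top X|\ge\gamma_i\quad\text{almost surely, for all }i.\tag{2}$$

### 3.1 Stability of the Bayes-optimal classifier

Fix $x$ and define, from the leaves upwards,
$$S_i=\sum_{k\in\mathrm{child}(i)}V_k,\qquad L_i^0=c_ip_i,\qquad L_i^1=c_i(1-p_i)+p_iS_i,\qquad V_i=\min\{L_i^0,L_i^1\}.$$
Let $\hat y$ respect $G$, and suppose all ancestors of $i$ are both predicted and labelled 1. The expected loss $H_i$ within $\mathrm{sub}(i)$ is then $L_i^0$ if $\hat y_i=0$, and $L_i^1+p_i\sum_{k\in\mathrm{child}(i)}(H_k-V_k)$ if $\hat y_i=1$. Unrolling this recursion gives
$$\mathbb E[\ell_H(\hat y,Y)\mid x]=\sum_{i\text{ root}}V_i+\sum_{i=1}^N\mathbb P(E_i=1\mid x)\,\hat y_{\mathrm{par}(i)}\bigl(L_i^{\hat y_i}-V_i\bigr).\tag{3}$$
Thus the top-down classifier $y^*$ with decisions $\{L_i^0\ge L_i^1\}$ is Bayes-optimal. This is H-BAYES [8, Theorem 2].

With $\sigma_i=\sqrt{S_i/c_i}$, we define the *Bayes margin* of node $i$ as
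$$m_i(x)=\frac{L_i^0-L_i^1}{L_i^0+L_i^1}=\frac{2p_i}{1+p_i\sigma_i^2}-1.$$
H-BAYES decides $\{m_i(x)\ge0\}$. We always have $m_i(x)\le u_i^\top x$, with equality at the leaves. The counterpart of (2) for H-BAYES is
$$|m_i(X)|\ge\gamma_i\quad\text{almost surely, for all }i.\tag{4}$$

The next two lemmas show that, as long as all parameters are unit vectors, their errors affect $m_i$ only through their joint Euclidean norm, with no factor depending on the size of the subtree. A hat marks a quantity computed from unit vectors $\hat u_j$ in place of $u_j$.

**Lemma 2** *For all $i$ and $x$,*
$$\Bigl(\sqrt{\hat V_i}-\sqrt{V_i}\Bigr)^2\le\frac{\bar c_i}4\sum_{j\in\mathrm{sub}(i)}\|\hat u_j-u_j\|^2,\qquad(\hat\sigma_i-\sigma_i)^2\le\frac{\bar c_i}{4c_i}\sum_{j\in\mathrm{des}(i)}\|\hat u_j-u_j\|^2.$$

*Proof.* We use induction from the leaves. Since $\sqrt{S_i}$ is the Euclidean norm of $(\sqrt{V_k})_{k\in\mathrm{child}(i)}$, the first inequality at the children gives the second at $i$.

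Because $u_i$ and $x$ are unit vectors,
$$\sqrt{p_i}=\tfrac12\|u_i+x\|,\qquad\sqrt{1-p_i}=\tfrac12\|u_i-x\|,$$
so both are $\frac12$-Lipschitz in $u_i$. The function $\varphi(\alpha,\beta)=\sqrt{\alpha^2+\beta^2-\alpha^2\beta^2}$ is 1-Lipschitz on $[0,1]^2$, since away from the origin
$$\|\nabla\varphi\|^2=\frac{\alpha^2(1-\beta^2)^2+\beta^2(1-\alpha^2)^2}{\alpha^2(1-\beta^2)+\beta^2}\le1.$$
Moreover,
$$\sqrt{V_i/c_i}=\min\Bigl\{\sqrt{p_i},\ \varphi\bigl(\sqrt{1-p_i},\min\{1,\sigma_i\}\bigr)\Bigr\}.$$
For $\sigma_i\le1$ this is the definition of $V_i$, and for $\sigma_i>1$ both sides equal $\sqrt{p_i}$. Hence
$$\Bigl(\sqrt{\hat V_i}-\sqrt{V_i}\Bigr)^2\le\frac{c_i}4\|\hat u_i-u_i\|^2+c_i(\hat\sigma_i-\sigma_i)^2,$$
which gives the first inequality at $i$. $\square$

For $v=(v_j)_{j\in\mathrm{sub}(i)}$ put
$$|v|_i^2=\|v_i\|^2+\frac12\sum_{j\in\mathrm{des}(i)}\|v_j\|^2,\qquad\text{and let}\qquad r_i=\gamma_i\sqrt{c_i/\bar c_i}.$$
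Note that $r_i=\gamma_i$ at the leaves, and at all nodes if the costs are monotone.

**Lemma 3** *Let $0<\gamma_i\le1/4$, $|m_i(x)|\ge\gamma_i$ and $|v|_i<r_i$. If $\hat u_j=(u_j+v_j)/\|u_j+v_j\|$ for $j\in\mathrm{sub}(i)$, then $\hat m_i(x)\,m_i(x)>0$.*

*Proof.* Every $v_j$ has $\|v_j\|^2<1/8$, and the angle between $u_j$ and $\hat u_j$ is at most $\arcsin\|v_j\|$. So $\|\hat u_j-u_j\|^2\le2h(\|v_j\|)\le1.04\|v_j\|^2$. Let $\vartheta=\arccos(u_i^\top x)$ and $\sigma=\sigma_i$. By the triangle inequality for angles and Lemma 2, their changes satisfy
$$|\Delta\vartheta|\le\arcsin\|v_i\|,\qquad(\Delta\sigma)^2\le0.26\,\frac{\bar c_i}{c_i}\sum_{j\in\mathrm{des}(i)}\|v_j\|^2.$$

The margin is $M(\vartheta,\sigma)=2p/B-1$, where $p=(1+\cos\vartheta)/2$ and $B=1+p\sigma^2\ge1$. Direct computation gives
$$|\partial_\vartheta M|\le\frac{2\sqrt{p(1-p)}}B,\qquad|\partial_\sigma M|=(1+M)\frac{2p\sigma}B,\qquad\frac{4p(1-p)+4p^2\sigma^2}{B^2}=1-M^2.$$
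Parametrize the segment from $(\vartheta,\sigma)$ to $(\hat\vartheta,\hat\sigma)$ by $[0,1]$. By Cauchy–Schwarz, the derivative of $M$ along it obeys
$$|M'|\le\sqrt{1-M^2}\,\sqrt{(\Delta\vartheta)^2+(1+M)^2(\Delta\sigma)^2}.$$

If the claim fails, then on some subsegment $|M|$ goes from $\gamma_i$ to 0 without exceeding $\gamma_i$. Integrating $(\arcsin M)'$ there, and using $0.26(1+\gamma_i)^2\le1/2$, we get
$$\arcsin^2\gamma_i\le\arcsin^2\|v_i\|+\frac{\bar c_i}{c_i}\bigl(|v|_i^2-\|v_i\|^2\bigr)<\arcsin^2\|v_i\|+\gamma_i^2-\|v_i\|^2.$$
This is impossible, because $\|v_i\|<\gamma_i$ and $z\mapsto\arcsin^2z-z^2$ is increasing on $[0,1]$. $\square$

## 4 The algorithms

We consider three algorithms. Each updates, at every eligible node, the statistics
$$A_{i,t}=\sum_{s\le t}E_{i,s}X_sX_s^\top,\qquad q_{i,t}=\sum_{s\le t}E_{i,s}Z_{i,s}X_s.$$

The first two come from [8]. As in Theorem 3 of that paper all eligible instances are stored, and we code labels by $\pm1$. On an instance $x$, both compute $w_i=(I+A_{i,t}+xx^\top)^{-1}q_{i,t}$. H-RLS predicts top-down with decisions $\{w_i^\top x\ge0\}$. APPROX-H-BAYES runs H-BAYES with $(1+w_i^\top x)/2$ in place of $p_i$.

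We call the third algorithm NORM-H-BAYES. It computes the minimum-norm solution $w_{i,t}$ of
$$\min_{\|w\|\le1}\ \sum_{s\le t}E_{i,s}\bigl(Z_{i,s}-w^\top X_s\bigr)^2\tag{5}$$
and runs H-BAYES with the unit vectors $\hat u_i=w_{i,t}/\|w_{i,t}\|$. If $w_{i,t}=0$, it uses any fixed unit vector.

Problem (5) is Ivanov-regularized least squares (see, e.g., [14]). Its solution is $(\nu I+A_{i,t})^{+}q_{i,t}$, where $+$ denotes the pseudoinverse and $\nu\ge0$ is the least value making the norm at most 1. The solution lies in the span of the stored instances, so the algorithm can be run with kernels. It has no parameter to tune.

## 5 Regret bounds for the H-loss

The function $h$ enters through the following relative of the Kearns–Saul inequality [12]. Restricting the range of the argument is what gives the exact constant.

**Lemma 4** *Let $0<\gamma<1$, $\tau=\operatorname{artanh}\gamma$ and $J=\tau\gamma+\ln(1-h(\gamma))$. Then $J\ge0$. If $Z\in\{-1,1\}$ has mean $m$ with $|m|\ge\gamma$, then*
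$$\ln\mathbb E\,e^{\tau\zeta(Z-m)}\le J\zeta^2\qquad\text{for all }|\zeta|\le1.$$

*Proof.* We have $J=\tau\tanh\tau-\ln\cosh\tau=\int_0^\tau z\operatorname{sech}^2z\,dz\ge0$, which also settles the case $|m|=1$. Otherwise $\psi(z)=\ln\mathbb Ee^{z(Z-m)}$ has $\psi(0)=\psi'(0)=0$ and $\psi''(z)=\operatorname{sech}^2(\operatorname{artanh}m+z)$. For $\xi\in[0,1]$ we have $|\operatorname{artanh}m+\xi\tau\zeta|\ge(1-\xi)\tau$. Therefore
$$\psi(\tau\zeta)=\tau^2\zeta^2\int_0^1(1-\xi)\psi''(\xi\tau\zeta)\,d\xi\le\tau^2\zeta^2\int_0^1(1-\xi)\operatorname{sech}^2((1-\xi)\tau)\,d\xi=J\zeta^2.\qquad\square$$

### 5.1 The regret of H-RLS

**Theorem 5** *Let $d<\infty$ and assume (2) with $0<\gamma_i<1$. For every $t$, the regret of H-RLS against $\bar y$ is at most*
$$2d\sum_{i=1}^N\mu_iC_i\bigl(1-\mu_i\lambda_ih(\gamma_i)\bigr)^t.$$

*Proof.* Fix a node, drop its index, and write $h=h(\gamma)$. By Lemma 1 it suffices to bound by $2d(1-\mu\lambda h)^t$ the probability of a wrong decision at a fixed $x$ with $|u^\top x|\ge\gamma$. We treat $u^\top x\ge\gamma$; the other case is symmetric.

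Let $B=I+A_t$ and $\omega=\lambda_{\min}(B)$. By the Sherman–Morrison formula, $w^\top x$ is a positive multiple of
$$x^\top B^{-1}q_t=u^\top x-x^\top B^{-1}u+\sum_{s\le t}\alpha_s\varepsilon_s,\qquad\alpha_s=E_s\,x^\top B^{-1}X_s.$$
Here $|x^\top B^{-1}u|\le1/\omega$, $|\alpha_s|\le1/\omega$ and $\sum_s\alpha_s^2=x^\top B^{-1}A_tB^{-1}x\le1/\omega$. A wrong decision thus requires $-\sum_s\alpha_s\varepsilon_s\ge\gamma-1/\omega$.

Condition on all pairs $(X_s,E_s)$. The labels $Z_s$ with $E_s=1$ are then independent with means $u^\top X_s$. Apply the exponential Markov inequality with multiplier $\tau\omega$, and Lemma 4 with $\zeta=-\omega\alpha_s$. The conditional probability of a wrong decision is at most
$$e^{-\tau\omega\gamma+\tau+J\omega}=e^\tau(1-h)^\omega=(1+\gamma)(1-h)^{\lambda_{\min}(A_t)}\le2\operatorname{tr}\bigl[(1-h)^{A_t}\bigr].$$

We finish with the trace argument of [1]. Since $E_tX_tX_t^\top$ is a projection, the Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ gives
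$$\mathbb E\operatorname{tr}\bigl[(1-h)^{A_t}\bigr]\le\mathbb E\operatorname{tr}\bigl[(1-h)^{A_{t-1}}(I-h\Sigma)\bigr]\le(1-\mu\lambda h)\,\mathbb E\operatorname{tr}\bigl[(1-h)^{A_{t-1}}\bigr].$$
At $t=0$ the trace equals $d$. $\square$

### 5.2 Regret against the Bayes-optimal classifier

In this subsection we assume (4) with $0<\gamma_i\le1/4$. Larger margins can always be lowered to $1/4$.

Let $\Gamma_j=\Sigma_j$ if $j$ is a leaf. Otherwise let $\Gamma_j=\mathbb E[Y_jXX^\top]$, which equals $\Sigma_k$ for each child $k$ of $j$. In both cases $\Gamma_j\preceq\Sigma_j$. The role of the smallest eigenvalue is taken by
$$\Lambda_i=\inf\Bigl\{r_i^{-2}\sum_{j\in\mathrm{sub}(i)}v_j^\top\Gamma_jv_j\ :\ \sum_{j\in\mathrm{sub}(i)}\|v_j\|^2=r_i^2,\ \ \|u_j+v_j\|\le1\text{ for all }j\Bigr\}.$$

Fix a node $i$. Let $\rho_i=1-\Lambda_ih(r_i)$, and let $\mathcal K_i$ be the set of all $v$ with $|v|_i=r_i$ and $\|u_j+v_j\|\le1$ for $j\in\mathrm{sub}(i)$. Every $v\in\mathcal K_i$ has $\sum_j\|v_j\|^2\le2r_i^2\le1/8$. For one example define
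$$f(v)=\sum_{j\in\mathrm{sub}(i)}\theta_jE_j\bigl(\varepsilon_jb_j-b_j^2\bigr),\qquad b_j=v_j^\top X.$$
If $i$ is a leaf we take $\theta_i=\operatorname{artanh}(\gamma_i)/\gamma_i$. Otherwise we take $\theta_i=1$, and $\theta_j=3/4$ for $j\in\mathrm{des}(i)$. All these weights are at most $1.03$.

The next lemma treats the whole subtree at once. Its terms are dependent, because the noise at a node determines which descendants are eligible.

**Lemma 6** *$\mathbb E\,e^{f(v)}\le\rho_i$ for every $v\in\mathcal K_i$.*

*Proof.* Let $i$ be a leaf, and put $h=h(\gamma_i)$ and $\zeta=b_i/\gamma_i\in[-1,1]$. By Lemma 4 and convexity,
$$\mathbb E[e^{f(v)}\mid X,E_i=1]\le(1-h)^{\zeta^2}\le1-h\zeta^2.$$
Since $f(v)=0$ when $E_i=0$, we get $\mathbb Ee^{f(v)}\le1-h\,v_i^\top\Sigma_iv_i/\gamma_i^2\le\rho_i$.

Now let $i$ be internal. We first handle its descendants. Put
$$U=\sum_{j\in\mathrm{des}(i)}E_j\varepsilon_jb_j,\qquad Q=\sum_{j\in\mathrm{des}(i)}E_jb_j^2\le\tfrac18.$$
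Let $\mathbb E'$ denote expectation given $X$ and $Y_i=1$, and let $\bar Q=\mathbb E'Q$. Revealing the labels from the top down and applying Hoeffding's lemma at each eligible node shows that $\mathbb E'e^{U-Q/2}\le1$. Also $e^{-3Q/2}\le1-\frac32Q+\frac98Q^2\le1-\frac43Q$. By Hölder's inequality,
$$\mathbb E'e^{\frac34(U-Q)}\le\bigl(\mathbb E'e^{U-Q/2}\bigr)^{3/4}\bigl(\mathbb E'e^{-3Q/2}\bigr)^{1/4}\le1-\bar Q/3.$$

Next condition on $X$ and $E_i=1$. Write $p=p_i$ and $b=b_i$, so that $|b|\le1/4$, and let $\psi$ be the conditional log moment generating function of $\varepsilon_i$. If $Y_i=0$, no descendant is eligible. If $Y_i=1$, then $\varepsilon_i=2(1-p)$. Hence
$$\mathbb E[e^{f(v)}\mid X,E_i=1]\le e^{\psi(b)-b^2}-\tfrac13\,p\bar Q\,e^{2(1-p)b-b^2}.$$
With $z=(1-p)|b|$ we have
$$\tfrac13e^{2(1-p)b-b^2}\ge\tfrac5{16}-\tfrac23z\ge0.255-2z^2,$$
where the last step uses $2(z-\frac16)^2\ge0$ and $\frac5{16}-\frac1{18}>0.255$. As $\bar Q\le1/8$, it follows that
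$$\mathbb E[e^{f(v)}\mid X,E_i=1]\le e^{\psi(b)-b^2}+\tfrac14p(1-p)^2b^2-0.255\,p\bar Q.\tag{6}$$

We claim that
$$1-e^{\psi(b)-b^2}\ge\bigl(0.51p+\tfrac14p(1-p)^2\bigr)b^2.\tag{7}$$
If $p\le0.85$, the coefficient on the right is at most $0.4335+1/27<0.48$. Hoeffding's lemma bounds the left side from below by $1-e^{-b^2/2}\ge0.49b^2$. If $p>0.85$, the coefficient is less than $0.52$, while
$$\psi(b)=\ln\bigl(1+(1-p)(e^{-2b}-1)\bigr)+2(1-p)b\le(1-p)(e^{-2b}-1+2b)\le3(1-p)b^2\le0.45b^2.$$
The left side is then at least $1-e^{-0.55b^2}\ge0.54b^2$. This proves (7).

By (6) and (7), the conditional expectation is at most $1-0.51\,p\,(b^2+\bar Q/2)$. Averaging gives
$$\mathbb Ee^{f(v)}\le1-0.51\Bigl(v_i^\top\Gamma_iv_i+\frac12\sum_{j\in\mathrm{des}(i)}v_j^\top\Sigma_jv_j\Bigr).$$
By convexity of the unit ball, the vector with components $v_i$ and $v_j/\sqrt2$, $j\in\mathrm{des}(i)$, is feasible in the definition of $\Lambda_i$. So the right side is at most $1-0.51\Lambda_ir_i^2\le\rho_i$. $\square$

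Let $F_t(v)$ be the sum of $f(v)$ over $t\ge1$ examples, and put
$$\beta_i(t)=\min\Bigl\{5r_i\sqrt{n_it},\ \ 1+n_id\ln\bigl(1+3t\sqrt{n_i}\bigr)\Bigr\}.$$
To make Lemma 6 uniform in $v$ without changing the exponent, we use Gaussian smoothing, a PAC-Bayesian technique (see, e.g., [2]).

**Lemma 7** *$\mathbb E\exp\bigl(\sup_{v\in\mathcal K_i}F_t(v)\bigr)\le e^{\beta_i(t)}\rho_i^t$.*

*Proof.* Drop the index $i$. On the ball $\sum_j\|v_j\|^2\le1/8$ we have $|\varepsilon_j-2b_j|\le2.71$, and so $\|\nabla f(v)\|^2\le7.8n$. Moreover,
$$f(v+\xi)=f(v)+\nabla f(v)^\top\xi-\sum_j\theta_jE_j(\xi_j^\top X)^2.\tag{8}$$

Take a finite set $\mathcal K'\subset\mathcal K$, and let $\mathcal H_0$ be the span of all components of its elements. Let $\pi_v$ be the Gaussian measure on $\mathcal H_0^n$ with mean $v$ and covariance $\eta I$. Put $\Psi(v)=\ln\mathbb Ee^{f(v)}$ and $W=\int e^{F_t-t\Psi}d\pi_0$, so that $\mathbb EW=1$. For $v\in\mathcal K'$, identity (8), Jensen's inequality and Lemma 6 give
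$$\int F_t\,d\pi_v\ge F_t(v)-1.03nt\eta,\qquad\int\Psi\,d\pi_v\le\ln\mathbb E\int e^fd\pi_v\le\ln\rho+3.9n\eta.$$
Also $\mathrm{KL}(\pi_v\|\pi_0)\le r^2/\eta$. Changing measure from $\pi_0$ to $\pi_v$ and using Jensen's inequality again,
$$\ln W\ge\int(F_t-t\Psi)\,d\pi_v-\mathrm{KL}(\pi_v\|\pi_0)\ge F_t(v)-t\ln\rho-5nt\eta-r^2/\eta.$$
The choice $\eta=r/\sqrt{5nt}$ yields $\mathbb E\exp(\max_{\mathcal K'}F_t)\le\rho^te^{5r\sqrt{nt}}$. Let $\mathcal K'$ increase to a countable dense subset of $\mathcal K$. Continuity of $F_t$ and monotone convergence give the bound with the first term of $\beta(t)$.

If $d<\infty$, a volume comparison shows that $\mathcal K$ contains a $1/(3t\sqrt n)$-net with at most $(1+3t\sqrt n)^{nd}$ points. Since $F_t$ is $3t\sqrt n$-Lipschitz on the ball above, its supremum exceeds its maximum on the net by at most 1. Summing $\mathbb Ee^{F_t(v)}\le\rho^t$ over the net gives the second term. $\square$

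We can now prove the main result.

**Theorem 8** *Let the taxonomy, the costs and the dimension $d\le\infty$ be arbitrary, and assume (4) with $0<\gamma_i\le1/4$. For every $t\ge1$, the regret of NORM-H-BAYES against the Bayes-optimal classifier is at most*
$$\sum_{i=1}^N\mu_iC_i\,e^{\beta_i(t)}\bigl(1-\Lambda_ih(r_i)\bigr)^t,$$
*where $r_i=\gamma_i\sqrt{c_i/\bar c_i}$ and $\beta_i(t)\le5\gamma_i\sqrt{n_it}$. Furthermore:*

*(a) If $d<\infty$, then $\Lambda_i\ge\min_{j\in\mathrm{sub}(i)}\mu_j\lambda_j$.*

*(b) In any dimension, $\Lambda_i>0$ whenever $\Sigma_j$ is injective for all $j\in\mathrm{sub}(i)$.*

*Proof.* Let $v_j=w_{j,t}-u_j$ and $b_{j,s}=v_j^\top X_s$. Since $u_j$ is feasible in (5), first-order optimality gives
$$\sum_{s\le t}E_{j,s}\bigl(\varepsilon_{j,s}b_{j,s}-b_{j,s}^2\bigr)\ge0\qquad\text{for every }j.\tag{9}$$
Suppose the decision at node $i$ differs from that of H-BAYES at some $x$ with $|m_i(x)|\ge\gamma_i$. By Lemma 3, $\kappa=r_i/|v|_i\le1$, and hence $\kappa v\in\mathcal K_i$. Inequality (9) persists for $\kappa v$, because $\kappa\varepsilon b-\kappa^2b^2\ge\kappa(\varepsilon b-b^2)$. Therefore $\sup_{\mathcal K_i}F_t\ge0$. By Lemma 7 and Markov's inequality, this has probability at most $e^{\beta_i(t)}\rho_i^t$. Lemma 1 now gives the regret bound.

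Each $\Gamma_j$ with $j\in\mathrm{sub}(i)$ equals $\Sigma_k$ for some $k\in\mathrm{sub}(i)$, which proves (a).

Under the hypothesis of (b), each $\Gamma_j^{1/2}$ has dense range. Choose vectors $z_j$ with $\sum_j\|u_j-\Gamma_j^{1/2}z_j\|^2\le r_i^2/16$, and let $R^2=\sum_j\|z_j\|^2$. If $v$ is feasible in the definition of $\Lambda_i$, then $\|u_j+v_j\|\le1=\|u_j\|$, that is, $\|v_j\|^2\le-2u_j^\top v_j$. Summing and applying Cauchy–Schwarz,
$$r_i^2\le\frac{r_i^2}2+2R\Bigl(\sum_jv_j^\top\Gamma_jv_j\Bigr)^{1/2}.$$
Hence $\Lambda_i\ge r_i^2/(16R^2)>0$. $\square$

Part (b) covers infinite-dimensional kernel spaces. There the eigenvalues of $\Sigma_j$ tend to zero, so (1) gives no information.

## 6 Lower bounds

We now show that the exponents of Theorems 5 and 8 cannot be improved in general. The proof embeds a two-hypothesis test, as in Chernoff's classical analysis [11], into an arbitrary taxonomy.

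**Theorem 9** *Let $G$ be any taxonomy with monotone costs, and let $k$ be the largest number of ancestors of a node. Let $0<\gamma\le1/4$ and $0<a\le3^{-k}/4$. Put $a'=a$ if $N\gamma^2\le1/2$ or $k=0$, and $a'=(1+3\gamma)a$ otherwise.*

*There are two models with $d\le3$ in which (2) and (4) hold with $\gamma_i=\gamma$, $\mu_i\lambda_i\ge a$ for all $i$, and $\bar y=y^*$ almost surely, such that for every algorithm and every $t$ the regret in one of the two is at least*
$$\frac{a\gamma\min_ic_i}{4(t+1)}\bigl(1-a'h(\gamma)\bigr)^t.$$

*Proof.* Write $h=h(\gamma)$ and fix a leaf $j_0$ with $k$ ancestors. The two models differ only in a sign in $u_{j_0}$, and they have a common atom $x_0$ with $u_{j_0}^\top x_0=\pm\gamma$. We will check that, for $j\ne j_0$,
$$m_j(x_0)\ge\gamma,\qquad\text{and}\qquad u_j^\top x\le-\gamma\ \text{ at every other atom }x,\tag{10}$$
and that $|u_{j_0}^\top x|\ge\gamma$ at all atoms. Since $m_j(x)\le u_j^\top x$, these facts imply (2), (4) and $\bar y=y^*$. They also show that $y^*(x_0)$ differs between the two models. Note that $m_j\ge\gamma$ follows from $L_j^1/L_j^0\le0.8(1-\gamma)$.

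*Case 1: $N\gamma^2\le1/2$ or $k=0$.* Let $X=x_0=(0,1)$ with probability $a(1-h/2)^{-k}\le1/4$, and $X=(1,0)$ otherwise. Put
$$u_{j_0}=\bigl(-\sqrt{1-\gamma^2},\pm\gamma\bigr),\qquad u_j=\bigl(-\gamma,\sqrt{1-\gamma^2}\bigr)\quad(j\ne j_0).$$
For $j\ne j_0$ we have $p_j=1-h/2$ at $x_0$ and $p_j\ge3/8$ at $(1,0)$. So every $\Sigma_j$ is diagonal with entries at least $a$.

Only the first part of (10) is not immediate, and it is clear if $k=0$. Otherwise, at $x_0$ use $V_{j_0}=c_{j_0}(1-\gamma)/2$, and $V_l\le L_l^1$ at all other nodes. By induction and monotonicity of the costs,
$$L_j^1\le c_j\bigl(Nh/2+(1-\gamma)/2\bigr)\le0.67(1-\gamma)c_j,$$
since $Nh/2\le0.1275\le0.17(1-\gamma)$. As $L_j^0\ge0.98c_j$, (10) follows.

An example depends on the unknown sign only if $X=x_0$ and $j_0$ is eligible, which has probability $a$. It then contains one toss of a $\pm1$ coin with mean $\pm\gamma$.

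*Case 2: the remaining case, in which $k\ge1$.* Let $x_0=(0,0,1)$ and $\alpha^2=(1-\gamma^2)/2$. Put
$$u_{j_0}=\bigl(\sqrt{1-\gamma^2},0,\pm\gamma\bigr),\qquad u_j=x_0\quad(j\ne j_0).$$
Give $x_0$ mass $a$. Spread mass $a\alpha^{-2}((1-\gamma)/2)^{-k}\le0.54$ equally over the four points $(\pm\alpha,\pm\alpha,-\gamma)$. Put the rest on $-x_0$, where $j_0$ is never eligible. Again every $\Sigma_j$ is diagonal with entries at least $a$. At $x_0$ we have $L_j^0=c_j$ and $L_j^1\le c_j(1-\gamma)/2$ for $j\ne j_0$, so (10) holds.

At each of the four points, $u_{j_0}^\top x=m\mp\gamma^2$, where $m$ does not depend on the unknown sign and $0.66\le|m|\le0.71<1-\gamma$. A label with this mean can be simulated as follows. With probability $\gamma$, toss the coin of mean $\pm\gamma$ and negate the result. Otherwise draw a label of mean $m/(1-\gamma)$. Hence an example can be simulated with at most one toss of the coin, which is needed with probability $a+\gamma a/\alpha^2\le a'$.

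*The testing bound.* In both cases the sample depends on the sign only through $n$ tosses, where $n$ is binomial with $t$ trials and success probability at most $a'$. At least $2^n/(n+1)$ toss sequences have exactly $\lfloor n/2\rfloor$ heads. Each has probability at least $2^{-n}(1-\gamma)(1-h)^n$ under either sign. So the error probability of any test, averaged over the two signs, is at least
$$\frac{1-\gamma}{2(t+1)}\,\mathbb E(1-h)^n\ge\frac{(1-a'h)^t}{4(t+1)}.$$
Thus, in one of the models, $\hat y(x_0)\ne y^*(x_0)$ with at least this probability.

We may assume that $\hat y$ respects $G$, since zeroing the descendants of its zero entries cannot increase the H-loss [8, Lemma 1]. Let $i$ be a topmost node of disagreement at $x_0$. Then $\hat y_{\mathrm{par}(i)}=1$, $|L_i^0-L_i^1|\ge\gamma c_i$ and $\mathbb P(X=x_0,E_i=1)\ge a$. By (3), the excess risk is at least $a\gamma c_i$. $\square$

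**Corollary 10** *Under the assumptions of Theorem 9, let $R_t$ be the minimax regret against H-BAYES over all finite-dimensional models on $G$ that satisfy (4) with $\gamma_i=\gamma$ and have $\mu_i\lambda_i\ge a$ for all $i$. Then*
$$-\ln\bigl(1-ah(\gamma)\bigr)\le\liminf_{t\to\infty}\frac{-\ln R_t}t\le\limsup_{t\to\infty}\frac{-\ln R_t}t\le-\ln\bigl(1-a'h(\gamma)\bigr).$$
*In particular, if $N\gamma^2\le1/2$ or $k=0$, the minimax exponent is exactly*
$$-\ln\Bigl(1-a\bigl(1-\sqrt{1-\gamma^2}\bigr)\Bigr),$$
*and NORM-H-BAYES attains it without knowing $a$ or $\gamma$. The same statements hold with (2), $\bar y$ and H-RLS in place of (4), H-BAYES and NORM-H-BAYES.*

*Proof.* Theorem 8 gives $R_t\le(\sum_iC_i)\,e^{5\gamma\sqrt{Nt}}(1-ah(\gamma))^t$, and Theorem 9 gives the lower bound on $R_t$. For H-RLS use Theorem 5, noting that $d\le1/a$ because $\Sigma_i$ has trace 1 at a root. $\square$

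In [8], sensitivity to estimation errors was suggested as the reason for the weak empirical performance of APPROX-H-BAYES. The last result shows that this sensitivity is present even when the model is correct. The proof is a change of measure in the style of [4].

**Proposition 11** *Let $G$ consist of a root with $n\ge24$ leaf children, with unit costs. There is a model with $d=2$, all Bayes margins at least $1/4$ in absolute value, and $\mu_i\lambda_i\ge1/21$, in which the regret of APPROX-H-BAYES against H-BAYES is at least $(1/3-o(1))\,e^{-29t/n}$ as $t\to\infty$. In the same model the exponent of NORM-H-BAYES is at least $h(1/4)/21$, whatever $n$ is.*

*Proof.* Let every $u_j$ equal $x_0=(0,1)$, and let $D$ be uniform on $x_0$ and the two points $(\pm1,-1)/\sqrt2$. All Bayes margins equal 1 at $x_0$ and are at most $-1/\sqrt2$ at the other two points. With $p=(1-1/\sqrt2)/2$, we have $\Sigma_j=\mathrm{diag}(p,1+p)/3$ at the leaves and $\Sigma_j=\mathrm{diag}(1,2)/3$ at the root. Since $p/3>1/21$, Theorem 8 gives the claim about NORM-H-BAYES.

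Define a second law of $(X,Y)$ by adding $\delta=12/n$ to the mean of $Z_j$ at each eligible leaf whenever $X\ne x_0$. Bounding the divergence of each label by its $\chi^2$-divergence $2\delta^2$, the KL divergence of the new law from the true one is at most $\frac23p\cdot n\cdot2\delta^2<29/n$.

Under the new law, the law of large numbers shows that the weight vector at the root converges to $x_0$, while those at the leaves converge to $\bigl(0,\,1-\sqrt2p\delta/(1+p)\bigr)$. At $x_0$, the estimate of $L^0$ at the root therefore tends to 1, and the estimate of $L^1$ tends to $6\sqrt2p/(1+p)>1.08$.

So, with probability tending to 1 under the new law, APPROX-H-BAYES predicts the empty multilabel at $x_0$ and the log-likelihood ratio of the sample is at most $29t/n$. Under the true law this event has probability at least $(1-o(1))e^{-29t/n}$. On this event the excess risk is at least $1/3$. $\square$

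## 7 Conclusions and open problems

We have found the optimal exponent in the regret bound of [8], and shown that for monotone costs the same exponent is attainable against the Bayes-optimal classifier. Measured by the exponent, and for given margin and spectrum, learning H-BAYES on any taxonomy is no harder than learning a single node. Exponential convergence also holds for arbitrary costs and in infinite dimension, with no tuning.

Some questions remain. The factor $e^{\beta_i(t)}$ in Theorem 8 grows with the size of the subtree, and we do not know how many examples are really needed before the exponential decay takes over. When $N\gamma^2>1/2$ and $G$ has edges, the bounds of Corollary 10 differ by a factor $1+O(\gamma)$. We make no optimality claim for margins above $1/4$, for $a>3^{-k}/4$, or for nonmonotone costs. Lastly, Lemma 2 and Theorem 8(b) use the model's assumption that each $u_i$ has norm exactly one, and it would be useful to know the best exponent when the norms are unknown.
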